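# Bandits with Switching Costs and Small Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial $K$-armed bandits in which every change of arm costs one unit. The minimax regret over $T$ rounds is $\tilde\Theta(K^{1/3}T^{2/3})$, which says little when the loss $L^\star$ of the best arm is far below $T$. We give, to our knowledge, the first algorithms whose regret is sublinear in $L^\star$. One has expected cost $(1+\varepsilon)L^\star+\mathrm{poly}(K,1/\varepsilon,\log^*T)$, where $\log^*$ is the iterated logarithm. The other has regret $\tilde O(K^{3/7}(L^\star)^{6/7}+K^3)$. We also prove that the iterated logarithm cannot be removed: regret $\Omega(KL^\star)$ is unavoidable when $K(L^\star+1)$ is below a constant multiple of $\log^*T$. The additive price of the horizon is therefore $(\log^*T)^{\Theta(1)}$, although neither bandit feedback nor switching costs alone force any dependence on $T$.

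## 1 Introduction

In the adversarial bandit problem with switching costs, a learner plays an arm $i_t\in[K]$ in each of $T$ rounds. It suffers the loss $\ell_t(i_t)\in[0,1]$, observes nothing else, and pays one more unit whenever it changes arm. Its regret is its expected total cost minus $L^\star$, the total loss of the best fixed arm.

The worst case is well understood. Running a bandit algorithm on blocks of rounds gives regret $\tilde O(K^{1/3}T^{2/3})$ [5], and this is tight up to logarithmic factors [9, 14].

Such a bound is of little use when some arm is very good. If $L^\star=\sqrt T$, it allows the learner to pay $T^{1/6}$ times as much as the best arm. A small-loss bound would instead promise a cost of $(1+o(1))L^\star$. Bounds of this kind are known for switching costs with full information [15, 17] and for bandits without switching costs [1, 12, 20]. In both cases they can be made independent of $T$.

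The known methods do not combine. A block of predetermined length may contain no loss, in which case its switch is wasted, or it may contain far more than $L^\star$. One would like to end a block once the current arm has lost enough. Li and Ye [18] recently used this delay for private prediction from experts, and showed that it is compatible with multiplicative weights. With bandit feedback, however, the probability of playing an arm in a given round then depends on losses that the learner never saw, so the usual importance weights are unavailable. This raises the question of whether bandits with switching costs admit a small-loss bound at all, and how it must depend on the horizon.

### 1.1 Our contribution

Throughout, $K,T\ge2$ and the losses are fixed before the game starts. We show that small-loss bounds exist and need only an extremely weak dependence on $T$.

**Theorem 1.1.** *For every $0<\varepsilon\le1$, there is an algorithm with expected cost at most*
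$$(1+\varepsilon)L^\star+\left(\frac{K\log^*T}{\varepsilon}\right)^{O(1)}.$$
*Moreover, for an absolute constant $c>0$, there is an algorithm with regret $(K\log^*T)^{O(1)}(1+L^\star)^{1-c}$.*

The exponent of $L^\star$ improves if we allow logarithmic factors in $T$.

**Theorem 1.2.** *There is an algorithm with regret $O\big(Q^{1/7}(L^\star)^{6/7}+Q\big)$, where $Q=K^3\log K\log^8T$.*

None of these algorithms is given $L^\star$.

**Comparison with previous results.** Cycling through the arms, and moving on after each unit of loss, costs $O(K(L^\star+1))$. Together with blocking, this gives regret $\tilde O(\min\{K(L^\star+1),K^{1/3}T^{2/3}\})$, the best earlier guarantee that we know. For fixed $K$, it is linear in $L^\star$ throughout the range $L^\star\le T^{2/3}$. Theorem 1.1 gives regret $o(L^\star)$ as soon as $L^\star$ exceeds a polynomial in $\log^*T$.

Our last result shows that a threshold of this kind is necessary.

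**Theorem 1.3.** *There is an absolute constant $C$ with the following property. If $L\ge1$ is an integer and $\log^*T\ge CK(L+1)$, then every algorithm has expected cost at least $\frac{K+1}{2}L$ on some loss sequence with $L^\star=L$.*

In this range, cycling through the arms is optimal up to a constant factor. Theorem 1.3 also shows that any guarantee of the form $\frac54L^\star+A$ requires $A=\Omega(\log^*T)$ for large $T$. Hence, for fixed $K$ and $\varepsilon\le1/4$, the smallest possible additive term in Theorem 1.1 is $(\log^*T)^{\Theta(1)}$.

### 1.2 Related work

Arora et al. [5] analyzed blocking, and Dekel et al. [9] proved the nearly matching lower bound. Gan [14] determined the logarithmic factors, using detours whose probability grows with the observed loss. Other works adapt to stochastic inputs [3, 21]. The adversarial guarantees in all these works are stated in terms of $T$.

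For metrical task systems with bandit access to predictors, Antoniadis et al. [4] obtained competitive ratio $1+\varepsilon$, and Coşa and Eliáš [8] obtained regret $O(\mathrm{OPT}^{2/3})$. There the whole cost function is revealed, so the learner can query a predictor while occupying a cheap state. In our problem, an arm can be observed only by suffering its loss.

Our starting point is the loss-dependent delay of Li and Ye [18], which builds on the shrinking dartboard algorithm [15]. Measuring progress by the value function of the comparator is familiar from reinforcement learning [16]. The recursion behind our $\log^*T$ bound follows deterministic coin tossing [7] and private interior-point algorithms [6]. Ramsey's theorem is a standard source of $\log^*$ lower bounds in distributed computing, where such bounds go back to Linial [19]. We apply it to the output probabilities of a randomized algorithm in the manner of Alon et al. [2].

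## 2 Preliminaries

The cost of the learner is $\sum_t\ell_t(i_t)+\sum_{t\ge2}\mathbf 1[i_t\ne i_{t-1}]$, and $L^\star=\min_i\sum_t\ell_t(i)$.

For the upper bounds, we may assume that all losses are $0$ or $1$. Indeed, the learner can replace each observed loss by an independent Bernoulli variable with that mean, and we can condition on these variables for all arms and rounds. This preserves the expected cost and does not increase the expectation of $L^\star$. Our bounds are concave and nondecreasing in $L^\star$, so they carry over.

For the analysis, we set $\ell_t(i)=1$ for all $t>T$ and all $i$. A procedure that is running when the game ends is completed on these imaginary rounds.

The learner is at *position* $t$ when it has played rounds $1,\dots,t$. A *step* with arm $k$ plays $k$ until its next loss. It moves the learner from $t$ to
$$\nu_k(t)=\min\{u>t:\ell_u(k)=1\}.$$
The map $\nu_k$ is nondecreasing, and it is constant on $[t,\nu_k(t))$.

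A *dyadic interval* of height $h$ is a set $\{k2^h,\dots,(k+1)2^h-1\}$ with $k\in\mathbb Z$.

We use the standard second-order bound for multiplicative weights [13].

**Lemma 2.1.** *Let $x_1,\dots,x_N\in\mathbb R^K$ satisfy $\eta|x_k(i)|\le1$, and let $p_k(i)\propto\exp(-\eta\sum_{l<k}x_l(i))$. For every $i^\star$,*
$$\sum_k\sum_ip_k(i)\big(x_k(i)-\eta x_k(i)^2\big)\le\sum_kx_k(i^\star)+\frac{\ln K}{\eta}.$$

## 3 Algorithm and analysis

As in [18], our algorithm measures time by its own loss. Each step costs one unit, so the goal is to reach position $T$ in few steps.

Two obstacles arise. First, the moment of an update depends on the arm being played. Li and Ye handle this by a resampling identity [18, Lemma 3.4] that needs full information. We replace it by a symmetry argument. Second, we must estimate what another arm would have lost during the delay, although a learner playing that arm cannot tell when the delay would have ended. We do this by counting losses between points in time that can be recognized from different starting positions.

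Fix $0<\varepsilon\le1/20$ and let $r=K/\varepsilon$. An *$i$-walk from $s$* takes steps with independently drawn arms: arm $i$ with probability $1-\varepsilon$, and a uniformly random arm otherwise. Thus every arm is drawn with probability at least $1/r$. We identify a walk with its increasing sequence of positions, including $s$.

Every walk from $s\le T+1$ visits $T+1$. Let $V_i(s)$ be the expected number of steps that an $i$-walk needs to get there, and set $V_i(s)=T+1-s$ for $s>T+1$.

Given an integer $M$, let $a_0<a_1<\cdots$ be a $j$-walk from $s$, and let $n$ be uniform on $\{0,\dots,M\}$. Define
$$g_s(j,i)=V_i(s)-\mathbb E\,V_i(a_n).$$
This is the progress made in $n$ steps of the $j$-walk, measured in steps of an $i$-walk. The algorithm estimates it with the following subroutine.

**Definition 3.1.** Let $r/\varepsilon\le M\le R$ and $0<\alpha\le1$. An *$(M,R,\alpha)$-probe* receives $a_0,\dots,a_n$ and an arm $i$, follows an $i$-walk from $a_n$ until a stopping time, and returns a number $Z$. For all $s<T$ and all $j,i$, with $a$ and $n$ distributed as above and $g=g_s(j,i)$, it takes at most $\varepsilon M/\alpha$ steps in expectation and satisfies
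$$|Z|\le R,\qquad|\mathbb EZ-g|\le\varepsilon(g+M),\qquad\mathbb EZ^2\le R(g+M).$$

> **Algorithm 1: Bandits with switching costs**
>
> **Input:** $\varepsilon$ and an $(M,R,\alpha)$-probe.
>
> Set $\eta=\varepsilon\alpha/(KR)$ and $G(i)=0$ for all $i$. While the position is less than $T$, perform the following *phase*.
>
> 1. Draw $j$ from the distribution $p$ with $p(i)\propto e^{-\eta G(i)}$. Draw $n$ uniformly from $\{0,\dots,M\}$.
> 2. Take $n$ steps of a $j$-walk, visiting $a_0,\dots,a_n$. These are the *main steps*.
> 3. With probability $\alpha$, draw $i$ uniformly from $[K]$, run the probe, and add $KZ/\alpha$ to $G(i)$.

Section 3.1 bounds the cost for any probe. Sections 3.2 and 3.3 construct the two probes.

### 3.1 Regret analysis

We begin with the basic properties of $V_i$.

**Lemma 3.2.** *The function $V_i$ is nonincreasing. If $s\le t$ and $Y$ is the number of points in $[s,t)$ of an $i$-walk from $s$, then*
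$$\mathbb EY-r\le V_i(s)-V_i(t)\le\mathbb EY\le\frac{1+\sum_{s<u<t}\ell_u(i)}{1-\varepsilon}.$$

*Proof.* Two walks that use the same sequence of arms stay in order, because each $\nu_k$ is nondecreasing. This proves monotonicity.

One step decreases $V_i$ by exactly $1$ in expectation. All decreases are nonnegative and each arm has probability at least $1/r$, so no step decreases $V_i$ by more than $r$.

The variable $Y$ is the number of steps until the walk first reaches a position $t'\ge t$. Optional stopping gives $V_i(s)=\mathbb E[Y+V_i(t')]$. Since $V_i(t)-r\le V_i(t')\le V_i(t)$, the first two inequalities follow.

In expectation, at least $(1-\varepsilon)\mathbb EY$ of these $Y$ steps use arm $i$. Each such step ends at a different loss of arm $i$, and all but at most one end before $t$. This gives the last inequality. ∎

The next lemma shows that a randomized loss-dependent delay makes enough progress on average, whatever the losses are.

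**Lemma 3.3.** *For every $s$ and every distribution $p$ on $[K]$,*
$$\sum_{i,j}p(i)p(j)\,g_s(j,i)\ge M/2-r.$$

*Proof.* Draw $j$ and $i$ independently from $p$. Let $a$ be a $j$-walk and $b$ an independent $i$-walk, both from $s$. Let $n,m$ be independent and uniform on $\{0,\dots,M\}$. By Lemma 3.2, the sum is at least
$$\mathbb E\,|b\cap[s,a_n)|-r\ge(M+1)\Pr[b_m<a_n]-r.$$
The variables $a_n$ and $b_m$ are independent and identically distributed, and they coincide with probability at most $1/(M+1)$. Hence $(M+1)\Pr[b_m<a_n]\ge M/2$. ∎

**Lemma 3.4.** *Start Algorithm 1 at any position. Stop it when the game ends, or earlier at the end of a phase by any stopping rule. Let $S$ be the number of main steps, and let $L$ be the loss of a fixed arm $i^\star$ on the real rounds played. Then*
$$\mathbb E[\mathrm{cost}]\le(1+O(\varepsilon))\,\mathbb ES,\qquad\mathbb ES\le(1+O(\varepsilon))\,\mathbb EL+O\!\left(\frac{KR\log K}{\varepsilon\alpha}\right).$$

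*Proof.* The number $N$ of phases has finite mean, since each phase advances with probability at least $1/2$. We have $\mathbb ES=\frac M2\mathbb EN$, and the probes take at most $\varepsilon M\,\mathbb EN=2\varepsilon\,\mathbb ES$ steps in expectation.

A switch occurs either at the start of a walk or next to a step whose arm was drawn uniformly. The expected number of switches is therefore at most $2\mathbb EN+2\varepsilon(1+2\varepsilon)\mathbb ES=O(\varepsilon)\mathbb ES$. This proves the first inequality.

Let phase $k$ start at $s_k$, use the distribution $p_k$, and add the vector $x_k$ to $G$. Write $\gamma_k(i)=\sum_jp_k(j)g_{s_k}(j,i)$. Then $\eta|x_k(i)|\le1$, and conditionally on the past,
$$|\mathbb Ex_k(i)-\gamma_k(i)|\le\varepsilon(\gamma_k(i)+M),\qquad\eta\,\mathbb Ex_k(i)^2\le\varepsilon(\gamma_k(i)+M).$$
Taking expectations in Lemma 2.1 gives
$$\mathbb E\sum_{k\le N}\Big[(1-2\varepsilon)\sum_ip_k(i)\gamma_k(i)-3\varepsilon M\Big]\le(1+\varepsilon)\,\mathbb E\sum_{k\le N}\gamma_k(i^\star)+\frac{\ln K}{\eta}.$$
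By Lemma 3.3 and $r\le\varepsilon M$, the left side is at least $(1-10\varepsilon)\mathbb ES$.

The expectation on the right is the expected total decrease of $V_{i^\star}$ during main steps. Let $t\le T+M$ be the position after the main steps of the last phase. By Lemma 3.2, this total decrease is at most
$$V_{i^\star}(s_1)-V_{i^\star}(t)\le\frac{L+M+1}{1-\varepsilon}.$$
Substituting the value of $\eta$ and using $M\le R$ completes the proof. ∎

Both probes are analyzed with the following coupling. Fix $s,j,i$, and let $a$ be a $j$-walk from $s$. Independently, attach to each position an arm drawn as in an $i$-walk. Let $y^n$ be the walk from $a_n$ that always uses the arm attached to its current position, and write $y=y^0$. Given $a$, each $y^n$ is an $i$-walk from $a_n$. Any two of these walks coincide from their first common point onward.

**Lemma 3.5.** *For every $n\ge0$ and every integer $\kappa\ge1$, each of the following fails with probability at most $e^{-\kappa/r}$.*

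- (a) *The walk $y$ has at most $\kappa$ points in $[a_n,a_{n+1})$.*
- (b) *The walk $y$ has a point in $(a_n,a_{n+\kappa}]$.*
- (c) *The sets $y^n$ and $y\cap[a_n,\infty)$ differ in at most $\kappa$ points.*
- (d) *The sets $y^n$ and $y^{n+1}$ differ in at most $\kappa$ points.*

*Proof.* Write $a_{n+1}=\nu_k(a_n)$. From any point of $[a_n,a_{n+1})$, a step with arm $k$ leads to $a_{n+1}$, and this arm is drawn with probability at least $1/r$. This proves (a). Exchanging the roles of $a$ and $y$ proves (b).

Next, consider two walkers at positions $u<v$, where $v=\nu_k(u)$ for some $k$. Repeatedly move the one that is behind. Each move reads a fresh attached arm, so the walkers meet with probability at least $1/r$. If they do not meet, the leader is again one step away from the other walker for some arm, whether or not the lead has changed. The number of moves until they meet is the size of the symmetric difference of their walks.

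Starting from $a_n$ and $a_{n+1}$ proves (d). For (c), start from $a_n$ and the first point $v\ge a_n$ of $y$. Either $v=a_n$, or $v=\nu_k(a_n)$ for the arm $k$ that brought $y$ to $v$. ∎

### 3.2 A probe with logarithmic dependence on the horizon

The first probe cuts the walk $y$ into cells at dyadic positions. A probe that starts just after a cut can recognize that cut from the losses that follow it. It then counts the points of the cell.

Let $C_1$ be a sufficiently large absolute constant, and set
$$H=\lceil\log_2(2T+1)\rceil,\quad\kappa=\lceil5rH\rceil,\quad\theta_0=\lceil C_1\kappa H^2/\varepsilon\rceil,\quad M=\lceil C_1H\theta_0/\varepsilon\rceil.$$
For $u\ge1$, let $I(u)$ be the longest dyadic interval whose first point is $u$. The probe draws $\theta$ uniformly from $\{\theta_0+1,\dots,2\theta_0\}$. A position $u$ is *heavy* for a walk $z$ if $|z\cap I(u)|\ge\theta$.

Let $z$ be the probe's walk from $a_n$. If $n\ge1$ and some position in $(a_{n-1},a_n]$ is heavy for $z$, let $\phi_n$ be the number of points of $z$ before the first heavy position greater than $a_n$. Otherwise let $\phi_n=0$. The probe returns $Z=(M+1-n)\phi_n$.

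**Lemma 3.6.** *If $M\le T$, this is an $(M,4MH\theta_0,1)$-probe.*

*Proof.* Note that $a_M\le2T$. We first show that, for a walk starting at or before $t\le2T$,
$$\text{at most }H\theta\text{ of its points lie in }[t,u),\text{ where }u\text{ is the first heavy position after }t.\tag{1}$$
Start with $I(t+1)$, and repeatedly take the interval $I(\cdot)$ that begins right after the previous one. Their lengths increase, so at most $H$ of them precede position $2^H$. That position is heavy because the walk visits every position from $2^H$ on. This proves (1).

Whether $u$ is heavy is determined by the first $\theta$ points at or after $u$. Hence the probe needs at most $(H+1)\theta\le\varepsilon M$ steps, and $0\le Z\le2MH\theta_0$. The second moment condition will therefore follow from the bias condition.

We have $\mathbb EZ=\frac1{M+1}\sum_{m=0}^M\mathbb E\sum_{n\le m}\phi_n$. Fix $m$, compute each $\phi_n$ from $y^n$ with a common $\theta$, and let $Y=|y\cap[s,a_m)|$. We compare $\sum_{n\le m}\phi_n$ with $Y$.

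Assume that Lemma 3.5(a) and (c) hold for all $n\le M$. This fails with probability $O(T^{-4})$. Both quantities are $O(T^2)$, so the failure contributes $O(1)$ to the expected error.

Call $u\in(s,a_m]$ *sure* if $|y\cap I(u)|\ge\theta+2\kappa$, and *doubtful* if $\theta-2\kappa\le|y\cap I(u)|<\theta+2\kappa$. For $u>a_{n-1}$, the counts $|y^n\cap I(u)|$ and $|y\cap I(u)|$ differ by at most $2\kappa$. Thus, among positions in $(a_{n-1},a_m]$, every sure one is heavy for $y^n$, and every one that is heavy for $y^n$ is sure or doubtful.

A sure or doubtful position has $|y\cap I(u)|\ge\theta_0/2$. Dyadic intervals of equal height are disjoint, and only one of them contains $a_m$. So the number of positions in $(s,a_m]$ with this property is at most
$$X=(H+1)(2Y/\theta_0+1).$$
Given the walks, the expected number of doubtful positions is at most $4\kappa X/\theta_0$.

Let $n_1<\dots<n_q$ be the indices $n\le m$ for which $(a_{n-1},a_n]$ contains a sure or doubtful position. Then $q\le X$, and $\phi_n=0$ for all other $n\le m$. The points $a_{n_k}$ divide $[s,a_m)$ into $q+1$ pieces. By (1), each piece contains at most $H\theta+\kappa$ points of $y$.

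If the intervals for $n_k$ and $n_{k+1}$ both contain sure positions, then $\phi_{n_k}$ counts up to a position in $(a_{n_{k+1}-1},a_{n_{k+1}}]$. It therefore differs from $|y\cap[a_{n_k},a_{n_{k+1}})|$ by at most $2\kappa$. The remaining pieces are the first, the last, and at most two per doubtful position. Each contributes an error of $O(H\theta_0)$. Consequently,
$$\mathbb E\Big|\sum_{n\le m}\phi_n-Y\Big|=O(\kappa H\,\mathbb EX+H\theta_0)\le\varepsilon\,\mathbb EY+O(H\theta_0).$$
By Lemma 3.2, the average of $\mathbb EY$ over $m$ is within $r$ of $g_s(j,i)$. The choice of $M$ now gives the bias condition. ∎

For this probe, $KR\log K/(\varepsilon\alpha)=O(K^3\log K\log^8T/\varepsilon^6)$. Theorem 1.2 follows from Lemma 3.4 and the doubling argument in Appendix A.

### 3.3 A probe with iterated-logarithmic dependence on the horizon

The cuts above can be too sparse or too dense when the waiting times between losses grow or shrink geometrically. The following lemma supplies better ones. It says that a cut can usually be placed in a short list using a few known past points and the points that follow the cut. Crucially, the first point after the cut is not used.

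Let $H_0=2$ and $H_{d+1}=2^{H_d}-1$. Call a pair $(P,F)$ of integer tuples *admissible* if $|P|\ge2$, $|F|\ge1$, their concatenation is nondecreasing, and its entries are all nonnegative or all negative.

**Lemma 3.7.** *One can assign to each admissible pair a set $\mathcal L(P,F)$ of at most $(|P|-1)(|F|+2)$ integers so that the following holds.*

*Let $c_0<\dots<c_\Gamma$ and $t_1<\dots<t_w$ lie in a dyadic interval of height $H_d$. Suppose that each $[c_q,c_{q+1}]$ contains at least two of the points $t_k$. Call an index $q\ge d+1$* served *if there is $1<m<w$ such that, for every admissible $F$ beginning with $t_{m+1},\dots,t_w$,*
$$\mathcal L\big((c_{q-d-1},\dots,c_q),F\big)\cap\big(\max(c_{q+1},t_{m-1}),\,t_m\big]\ne\emptyset.$$
*Then all but $O((d+1)^2)$ indices $0\le q<\Gamma$ are served.*

The proof is in Appendix B.

Let $D\ge1$ be the least integer with $2^{H_D}>2T$, so that $D=O(\log^*T)$. For a sufficiently large absolute constant $C_2$, let $\Lambda=\lceil C_2KD/\varepsilon\rceil$ and set
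$$\kappa=\Lambda^2,\quad\Gamma=\Lambda^4,\quad\theta=\Lambda^{34},\quad B=\kappa^2\theta,\quad M=\Gamma B=\Lambda^{42},\quad U=3\kappa M,\quad W=2U/\theta=6\Lambda^{10}.$$
Split the indices $0\le n<M$ into $\Gamma$ *groups* according to $q=\lfloor n/B\rfloor$. Put $c_q=a_{qB}$, with $c_q=a_0$ for $q<0$, and let $P_q=(c_{q-D-1},\dots,c_q)$.

The probe *selects* each position independently with probability $1/\theta$. A position $u>c_q$ is a *$q$-cut* of a walk $z$ if
$$u\in\mathcal L\big(P_q,(z_2,\dots,z_{W+1})\big),$$
where $z_1<z_2<\cdots$ are the selected points of $z$ in $[u,\infty)$. This condition ignores the part of $z$ before $u$.

For $n$ in group $q$, let $\Phi_n(z)$ be the number of points of $z$ before its first $q$-cut greater than $a_n$, capped at $U$. With $z$ its walk from $a_n$, the probe returns
$$Z=(M-n)\,\Phi_n(z)-(M-n+1)\,\Phi_{n-1}(z).$$
The first term is omitted when $n=M$, and the second when $n=0$.

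**Lemma 3.8.** *If $M\le T$, this is an $(M,MU^2,\varepsilon M/(4U))$-probe.*

*Proof.* To compute $Z$, it suffices to take $U$ steps and then continue until $W+1$ further selected points have appeared. This takes at most $4U$ steps in expectation. Also $|Z|\le MU$, which gives the range and second moment conditions.

It remains to bound the bias. Use the coupling of Section 3.1 with one common set of selected positions. Let
$$\Delta_n=|y^n\setminus y^{n+1}|-|y^{n+1}\setminus y^n|,\qquad\xi_n=\big|\Phi_n(y^n)-\Phi_n(y^{n+1})-\Delta_n\big|.$$
Then $\mathbb E[\Delta_n\mid a]=V_i(a_n)-V_i(a_{n+1})$. Therefore
$$g_s(j,i)=\sum_{n<M}\frac{M-n}{M+1}\,\mathbb E\Delta_n,\qquad\mathbb EZ=\sum_{n<M}\frac{M-n}{M+1}\,\mathbb E\big[\Phi_n(y^n)-\Phi_n(y^{n+1})\big],$$
and it is enough to prove $\sum_{n<M}\mathbb E\xi_n\le\varepsilon M$.

*Good events.* Let $\mathcal G_1$ be the event that Lemma 3.5(a)–(c) hold for all $n\le2M$. Let $e_n$ be the $(\kappa+1)$-th point of $y$ in $[a_{n+1},\infty)$. On $\mathcal G_1$, for $n<M$:

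- By (c), the walks $y$, $y^n$ and $y^{n+1}$ agree on $[e_n,\infty)$.
- By (a) and (c), the set $E_n$ of points of $y^n\cup y^{n+1}$ before $e_n$ has size at most $5\kappa$.
- By (b), $e_n\le a_{n+3\kappa^2}$. Hence a position lies in $(a_n,e_n)$ for at most $3\kappa^2$ values of $n$.
- The walk $y$ has at least $\kappa\theta$ points in each $[c_q,c_{q+1}]$, and at most $U$ points in $[s,e_{M-1}]$.

Let $\mathcal G_2$ be the event that $y$ has at least two selected points in each $[c_q,c_{q+1}]$, and at most $W$ selected points in $[s,e_{M-1}]$. Since $\kappa/r\ge\Lambda$, Lemma 3.5 and Chernoff bounds show that $\mathcal G_1\cap\mathcal G_2$ fails with probability $\Lambda^{O(1)}e^{-\Omega(\Lambda)}$. We always have $\xi_n\le U+|\Delta_n|$, and $\mathbb E\Delta_n^2=O(r^2)$ by Lemma 3.5(d). By Cauchy–Schwarz, the failure contributes $O(1)$ to $\sum_n\mathbb E\xi_n$.

*Cuts before $e_n$.* Fix $n$ in group $q$, and let $z_1<z_2<\cdots$ be the selected points of $y$ in $[e_n,\infty)$. Let $A_n$ be the event that $(a_n,e_n)$ meets
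$$\mathcal L\big(P_q,(z_1,\dots,z_W)\big)\cup\mathcal L\big(P_q,(z_2,\dots,z_{W+1})\big).$$
On $\mathcal G_1\cap\mathcal G_2$, at most $\Gamma(W+2)$ distinct lists occur as $n$ varies. The number of indices for which $A_n$ holds is then at most
$$N_A=3\kappa^2\,\Gamma(D+1)(W+2)^2=O(\Lambda^{29}).$$
Let $X_n$ be the number of selected points in $E_n$. On $\mathcal G_1\cap\mathcal G_2$, there are three cases.

*Case 1: $X_n\le1$ and $A_n$ fails.* Any $q$-cut of $y^n$ or $y^{n+1}$ in $(a_n,e_n)$ would belong to one of the two lists above, so there is none. The two walks have the same $q$-cuts in $[e_n,\infty)$. Thus $\xi_n=0$ if neither count exceeds the cap, and $\xi_n\le|\Delta_n|\le5\kappa$ otherwise.

Apply Lemma 3.7 with $d=D$ to the points $c_q$ and the selected points of $y$ in $[a_0,a_M]\subseteq[0,2T]$. If $q$ is served, then $y$ has a $q$-cut in $(c_{q+1},a_M]$. If also $n$ is not among the last $3\kappa^2$ indices of its group, then $e_n\le c_{q+1}$, so this is a cut of $y^n$ and $y^{n+1}$ too. Each of these walks has at most $\kappa M+\kappa\le U$ points before it, and hence $\xi_n=0$. This case contributes $O(\kappa D^2B+\kappa^3\Gamma)$ in total.

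*Case 2: $X_n=0$ and $A_n$ holds.* The two walks have the same selected points, and therefore the same cuts. So $\xi_n\le|E_n|\le5\kappa$. This case contributes $O(\kappa N_A)$.

*Case 3: $X_n\ge2$, or $X_n=1$ and $A_n$ holds.* Here we use $\xi_n=O(U)$. Given the walks, $X_n$ and $A_n$ are independent, since they depend on selections before $e_n$ and from $e_n$ on, respectively. Given any walks satisfying $\mathcal G_1$,
$$\Pr[X_n\ge1]\le5\kappa/\theta,\qquad\Pr[X_n\ge2]\le25\kappa^2/\theta^2,\qquad\sum_n\Pr[A_n]\le N_A+O(1).$$
This case contributes $O(U\kappa N_A/\theta+UM\kappa^2/\theta^2)=O(\Lambda^{41})$ in expectation.

Adding the contributions gives
$$\sum_{n<M}\mathbb E\xi_n=O\!\left(\frac{D^2}{\Lambda^2}+\frac1\Lambda\right)M\le\varepsilon M$$
when $C_2$ is large enough. ∎

For this probe, $KR\log K/(\varepsilon\alpha)=O(\Lambda^{134})$. If $M>T$, playing any fixed arm costs less than $M$. Otherwise Lemma 3.4 applies. Rescaling $\varepsilon$ proves the first part of Theorem 1.1, and Appendix A gives the second.

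## 4 Lower bound for long horizons

To prove Theorem 1.3, we place all nonzero losses on a sparse set of rounds. By Ramsey's theorem, this set can be chosen so that the distribution of the arms played is almost independent of the rounds in which losses were observed. The switching cost then prevents the learner from using different arms on two rounds of the set, unless it has suffered a loss in between.

Such a learner effectively draws a sequence of arms in advance and moves to the next one after each loss. In particular, it cannot tell an arm that loses often from one that loses rarely. It must suffer about $L$ losses on an arm before ruling that arm out, and on average it rules out half of the wrong arms. Appendix C contains the proof.

## 5 Discussion and future work

We have shown that bandits with switching costs admit small-loss bounds, that no such bound is independent of the horizon, and that the necessary dependence is polynomial in $\log^*T$.

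Two quantitative questions remain open. We have not determined the best exponent of $L^\star$. Padding the instances of [9] with zero losses shows that it is at least $2/3$, while Theorem 1.2 shows that it is at most $6/7$. We have also made no attempt to reduce the degree of the polynomial in Theorem 1.1, which is large. It would be interesting to know whether an additive term linear in $\log^*T$ suffices.

## A Tuning $\varepsilon$ when $L^\star$ is unknown

**Lemma A.1.** *Let $b\ge1$ be a constant. Suppose that, for each $\varepsilon\le1/20$, we have parameters $M\le R$ and $\alpha\le1$ with $KR\log K/(\varepsilon\alpha)\le Q\varepsilon^{-b}$, and an $(M,R,\alpha)$-probe whenever $M\le T$. Then there is an algorithm with regret*
$$O\big(Q^{1/(b+1)}(L^\star)^{b/(b+1)}+Q\big).$$

*Proof.* Let $\varepsilon_k=2^{-k}$ and $A_k=Q\varepsilon_k^{-b}$. In epoch $k=5,6,\dots$, run a fresh copy of Algorithm 1 with parameter $\varepsilon_k$. End the epoch after the first phase by which it has taken at least $A_k/\varepsilon_k$ main steps. If $M>T$, instead play one arm for the rest of the game.

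An epoch has $O(A_k/\varepsilon_k)$ main steps. By Lemma 3.4, its conditional expected regret against the overall best arm is $O(A_k)$. The same bound is immediate when $M>T$.

If epoch $k>5$ begins, then the total cost is at least $A_{k-1}/\varepsilon_{k-1}$. Hence $A_k=O(Q^{1/(b+1)}\mathrm{cost}^{b/(b+1)})$. The $A_k$ grow geometrically, so by Jensen's inequality the regret $\rho$ satisfies
$$\rho\le O\big(Q+Q^{1/(b+1)}(L^\star+\rho)^{b/(b+1)}\big).$$
Solving for $\rho$ proves the lemma. ∎

The probe of Section 3.2 has $b=6$, which gives Theorem 1.2. The probe of Section 3.3 has $b=134$ and $Q=O((K\log^*T)^{134})$, which gives the second part of Theorem 1.1.

## B Construction of the lists

This section proves Lemma 3.7. For integers $u\le v$, both nonnegative or both negative, let $J(u,v)$ be the smallest dyadic interval containing them, and let $h(u,v)$ be its height. We use the two properties that underlie the stepping-up lemma of Ramsey theory [10]:
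$$h(u,v')=\max\{h(u,v),h(v,v')\}\ \text{ if }u\le v\le v',\qquad h(u,v)\ne h(v,v')\ \text{ if }u<v<v'.$$

For $P=(p_1,\dots,p_a)$ and $F=(f_1,\dots,f_b)$, the list $\mathcal L(P,F)$ consists of the following points.

1. The first point of $J(f_1,f_k)$, for each $k\le b$.
2. The first point of the right half of $J(p_a,f_1)$, if $p_a<f_1$.
3. The first point after $J(p_{a-1},p_a)$.
4. If $a\ge3$, the points produced by the following recursion.
   - If $h(p_1,p_2)<h(p_2,p_3)$, let $F'=F$ and $\psi(u)=h(p_1,u)$.
   - Otherwise, let $F'$ be the longest prefix of $F$ along which the heights $h(f_k,f_{k+1})$ strictly decrease, and let $\psi(u)=-1-h(u,\max F')$.

   In both cases $\psi$ is nondecreasing on $[p_1,\max F']$. For each $v\in\mathcal L\big((\psi(p_2),\dots,\psi(p_a)),\psi(F')\big)$, include the least $u\in[p_1,\max F']$ with $\psi(u)\ge v$, if there is one.

There are $a-1$ levels of recursion, and each adds at most $b+2$ points. This gives the size bound.

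*Proof of Lemma 3.7.* We induct on $d$. If $d=0$, there are only four available integers, so $\Gamma\le3$. Let $d\ge1$. We may assume $w\ge3$, and we disregard the $d+1$ indices $q\le d$. Write $\lambda_k=h(t_k,t_{k+1})$. Consecutive values of $\lambda$ are distinct.

*Ascents.* Suppose that $\lambda_{k-1}<\lambda_k$, and let $J=J(t_k,t_{k+1})$. The left half of $J$ contains $t_{k-1}$ and $t_k$. If $t_m$ is the first of the points $t$ in $J$, then $t_{m+1}$ lies in the left half, so $J=J(t_{m+1},t_{k+1})$. Rule 1 shows that
$$\text{every }q\text{ with }c_{q+1}<\min J\text{ is served.}\tag{2}$$

*Peaks.* Suppose that $\lambda_{k-1}<\lambda_k>\lambda_{k+1}$, with $J$ as before. If $c_q\in J$ and $c_{q+1}\le t_k$, then $J(c_q,t_{k+2})=J$. The right half of $J$ begins in $(t_k,t_{k+1}]$, so rule 2 serves $q$ with $m=k+1$. Together with (2), this serves all but at most one $q$ with $c_{q+1}\le t_k$.

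Let $k_0$ be the last peak, or $1$ if there is none. For some $k_1\ge k_0$,
$$\lambda_{k_0}>\dots>\lambda_{k_1}<\dots<\lambda_{w-1}.$$
We now find a range $[t_x,t_{x'}]$ on which to recurse, together with a nondecreasing map $\Psi$ on it.

*Case 1: $k_1+2<w$.* Let $J=J(t_{k_1+1},t_{k_1+2})$. Consider $q$ with $t_{k_0}\le c_{q-1}$ and $c_{q+1}\le t_{k_1}$. If $c_{q+1}<\min J$, then $q$ is served by (2).

Suppose instead that $c_{q-1}\in J$. The interval $J(c_{q-1},c_q)$ lies in the left half of $J$, so it excludes $t_{k_1+2}$. It contains two consecutive points of the decreasing part, so it also contains $t_{k_1+1}$. Rule 3 therefore serves $q$ with $m=k_1+2$. At most two of the indices considered satisfy neither condition.

Set $x=k_1$, $x'=w$, and $\Psi(u)=h(t_x,u)$. Suppose that $c_{q-d-1},\dots,c_{q+1}$ lie in $[t_x,t_{x'}]$, and let $P=(c_{q-d-1},\dots,c_q)$. Each of $[p_1,p_2]$ and $[p_2,p_3]$ contains two consecutive points of the increasing part. Hence $h(t_x,p_1)<h(p_1,p_2)<h(p_2,p_3)$. Rule 4 takes its first branch, and $\psi=\Psi$ on $[p_2,t_{x'}]$.

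*Case 2: $k_1+2\ge w$.* Set $x=k_0$, $x'=k_1$, and $\Psi(u)=-1-h(u,t_{k_1+1})$. At most three indices $q$ have $c_{q+1}>t_{x'}$.

Suppose again that $c_{q-d-1},\dots,c_{q+1}$ lie in $[t_x,t_{x'}]$. Now $h(p_1,p_2)>h(p_2,p_3)$, so rule 4 takes its second branch. If $x<m<x'$ and $F$ begins with $t_{m+1},\dots,t_w$, then $F'$ contains $t_{m+1},\dots,t_{k_1+1}$, and $h(t_{k_1+1},\max F')<\lambda_{k_1}$. Thus $\psi=\Psi$ on $[p_2,t_{x'}]$ here as well.

*Recursion.* In both cases, all but $O(d)$ of the indices not yet served have $c_{q-d-1},\dots,c_{q+1}\in[t_x,t_{x'}]$. The map $\Psi$ is strictly increasing on $t_x,\dots,t_{x'}$. Its values lie in $[0,H_d]$ or in $[-1-H_d,-1]$, each of which is a dyadic interval of height $H_{d-1}$. So the images of the points $c_q$ and $t_k$ in $[t_x,t_{x'}]$ satisfy the hypothesis of the lemma for $d-1$.

Suppose that one of the remaining indices $q$ is served in this image, with witness $m$. For every admissible $F$ beginning with $t_{m+1},\dots,t_w$, the tuple $\psi(F')$ begins with $\Psi(t_{m+1}),\dots,\Psi(t_{x'})$. The recursive list therefore contains some $v$ with
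$$\max\{\Psi(c_{q+1}),\Psi(t_{m-1})\}<v\le\Psi(t_m).$$
By monotonicity, rule 4 turns $v$ into a point of $(\max(c_{q+1},t_{m-1}),t_m]$, so $q$ is served. The number of unserved indices thus grows by $O(d)$ from level $d-1$ to level $d$, which proves the lemma. ∎

## C Proof of the lower bound

Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{k+1}(x)=2^{\mathrm{twr}_k(x)}$.

**Lemma C.1** (Erdős and Rado [11]; see also [2]). *Let $h>k\ge2$ and $q\ge2$. If $T\ge\mathrm{twr}_k(3hq\log_2q)$, then every coloring of the $k$-subsets of $[T]$ with $q$ colors has a homogeneous set of size $h$, that is, a set whose $k$-subsets all have the same color.*

*Proof of Theorem 1.3.* Let
$$m=K(L+1),\qquad n=m(L+1),\qquad\delta=\frac1{4(n+1)K^m}.$$
Modify the algorithm so that it never switches again after its $m$-th switch. The cost of the original algorithm is at least the minimum of $m$ and the loss of the modified one. It suffices to bound the expectation of this minimum from below.

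For $u_1<\dots<u_k<t$, let $A(u_1,\dots,u_k;t)$ be the arm that the modified algorithm plays in round $t$ if its feedback was $1$ in rounds $u_1,\dots,u_k$ and $0$ in all other earlier rounds. These random variables are all functions of the same internal randomness.

*The coloring.* Color a tuple $u_1<\dots<u_{m+1}$ by the following data.

- For each $k\le m$ and each word $v\in[K]^k$, record the probability that $A(u_1,\dots,u_{j-1};u_j)=v_j$ for all $j\le k$, rounded down to a multiple of $\delta$.
- For each $0\le k<m$, record whether $A(u_1,\dots,u_k;u_{k+1})\ne A(u_1,\dots,u_k;u_{k+2})$ has probability greater than $\delta$.

There are at most $(1/\delta+1)^{2K^m}2^m$ colors. If $\log^*T\ge Cm$ for a large enough absolute constant $C$, Lemma C.1 gives a homogeneous set of size $m/\delta+n+3m$.

On this set, every probability of the second kind is at most $\delta$. Otherwise, fix its first $k$ elements as $u_1,\dots,u_k$, and consider the next $m/\delta$ pairs of consecutive elements. The arm changes within each pair with probability greater than $\delta$. The algorithm would then make more than $m$ switches in expectation on this feedback, which is impossible.

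Let $\mu$ be the distribution of the word $(A(u_1,\dots,u_{j-1};u_j))_{j\le m}$ for one tuple from the homogeneous set. Write $\mu(v)$ for the probability that this word begins with $v$.

*The instances.* Call the first $n$ elements of the homogeneous set *active*. In instance $i\in[K]$, all losses outside the active rounds are zero. Every arm other than $i$ has loss $1$ in every active round. Arm $i$ has loss $1$ only in active rounds number $m,2m,\dots,Lm$. Thus $L^\star=L$.

Fix $i$ and a word $v$ of length $k\le m$ containing at most $L$ copies of $i$. Put $u_0=0$, and let $u_j$ be the first round after $u_{j-1}$ in which arm $v_j$ has a loss. These rounds exist. Indeed, the $l$-th copy of $i$ is assigned active round number $lm$, and each other letter advances by one active round.

Let $E_v$ be the event that $A(u_1,\dots,u_{j-1};t)=v_j$ for all $j\le k$ and all active $t\in(u_{j-1},u_j]$. By homogeneity and a union bound over the active rounds,
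$$\Pr[E_v]\ge\mu(v)-(n+1)\delta.$$
On $E_v$, the first $k$ losses of the algorithm on instance $i$ occur at $u_1,\dots,u_k$, on arms $v_1,\dots,v_k$. The events $E_v$ for words of the same length are therefore disjoint.

For $w\in[K]^m$, let $N_i(w)$ be the length of its longest prefix with at most $L$ copies of $i$. There are at most $2K^m$ words of length at most $m$. Summing over $k$ and $v$ gives, on instance $i$,
$$\mathbb E\min\{\mathrm{loss},m\}\ge\mathbb E_{w\sim\mu}N_i(w)-2K^m(n+1)\delta=\mathbb E_{w\sim\mu}N_i(w)-\tfrac12.$$

A prefix in which $l$ different arms each occur $L+1$ times has length at least $l(L+1)$. So the $l$-th smallest of $N_1(w),\dots,N_K(w)$ is at least $l(L+1)-1$, and
$$\frac1K\sum_iN_i(w)\ge\frac{(K+1)(L+1)}2-1\ge\frac{(K+1)L}2+\frac12.$$
Hence the expected cost is at least $(K+1)L/2$ on one of the $K$ instances. ∎
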